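# Necessary and Sufficient Conditions for the Consistency of MCMC-Based Forecasts under the Logarithmic Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian predictive density is usually approximated by averaging conditional densities over Markov chain Monte Carlo (MCMC) output. Krüger, Lerch, Thorarinsdottir and Gneiting studied the consistency of this approximation relative to the logarithmic score for continuous densities on a bounded interval, and conjectured that weaker assumptions suffice. We determine the weakest possible ones, on general sample spaces. For any stationary ergodic sampler, the score divergence either tends to zero almost surely or is infinite almost surely at every sample size. We characterize the models for which every positive Harris recurrent chain is consistent, and the strictly smaller class for which every stationary ergodic sampler is consistent. For chains with a spectral gap we give conditions for a weighted chi-square limit at rate $1/m$, where $m$ is the number of draws. For independent draws in the Student $t$ model, the expected divergence has exact order $(\log m)/m$.

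## 1 Introduction

A density forecast should leave room for everything that can happen. Lindley (1985) named this principle after Oliver Cromwell's plea to

> "think it possible you may be mistaken."

The logarithmic score enforces the principle by an unbounded penalty. A forecast obtained by simulation can violate it even when the underlying model does not, because finitely many draws may miss part of the predictive distribution.

Formally, let $P$ be the posterior distribution of a parameter $\theta\in\Theta$, and let $f_c(\cdot\,|\,\theta)$ be the conditional predictive density. The posterior predictive distribution $F_0$ has density
$$f_0(x)=\int_\Theta f_c(x\,|\,\theta)\,dP(\theta).\tag{1}$$
Given draws $\theta_1,\dots,\theta_m$, the *mixture-of-parameters* estimator (Gelfand and Smith, 1990) is
$$\hat f_m(x)=\frac1m\sum_{i=1}^m f_c(x\,|\,\theta_i).\tag{2}$$
Issuing $\hat f_m$ in place of $f_0$ raises the expected logarithmic score by the Kullback–Leibler divergence
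$$D_m=\int\log\frac{f_0}{\hat f_m}\,dF_0 .\tag{3}$$
Following Krüger et al. (2021), we call the approximation *consistent* if $D_m\to0$ almost surely.

For the continuous ranked probability score and the Dawid–Sebastiani score, Theorem 1 of Krüger et al. (2021) settles the analogous question under minimal conditions. Their Theorem 2, on the logarithmic score, assumes bounded support, continuity and positivity. It therefore excludes all conditionally Gaussian models, including those in their own examples. The authors conjecture that weaker assumptions suffice, and they leave rates of convergence open.

We address three questions. First, when is a given sampler consistent? It is necessary and sufficient that $D_k$ be finite with positive probability for one value of $k$ (Theorem 1). Second, which models are consistent whatever the sampler? We give an exact criterion for positive Harris recurrent chains and another for stationary ergodic samplers (Theorems 2 and 3). Third, how fast does $D_m$ decrease? The rate is $1/m$ under a moment condition, but is slower in the Student $t$ model (Theorems 4 and 5).

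Section 2 fixes the setting and discusses related work. Section 3 states the results, Section 4 gives examples, and Section 5 is a discussion. The theorems are proved in Appendices A to C.

## 2 Formal Setting

The parameter space $\Theta$ and the sample space $\Omega$ are Polish. The conditional densities are taken with respect to a $\sigma$-finite measure on $\Omega$ and are jointly measurable in $(x,\theta)$. Multivariate and discrete outcomes are thus included. We write $\log^+y=\max(\log y,0)$ and set $0\cdot\infty=0$.

### 2.1 Sampling schemes

The standing assumption of Krüger et al. (2021) is the following.

**(A)** The draws $\theta_1,\theta_2,\dots$ form a stationary ergodic sequence with marginal distribution $P$.

We understand ergodicity in the sense of ergodic theory. The MCMC literature often reserves the word for aperiodic positive Harris recurrent chains, and Theorem 2 treats that narrower reading.

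More generally, one can put $\hat f_m=\int f_c(\cdot\,|\,\theta)\,dP_m(\theta)$ for random probability measures $P_m$ that obey a law of large numbers.

**(L)** For each Borel set $B\subseteq\Theta$, $P_m(B)\to P(B)$ almost surely. The null set may depend on $B$.

Under (A), the empirical measures of the draws satisfy (L). The condition also covers self-normalized importance sampling from a proposal that dominates $P$, and any adaptive sampler with a strong law for bounded functions.

### 2.2 Score divergences and adequate tuples

On the set $\{0<f_0<\infty\}$, which carries $F_0$, put
$$r_\theta=f_c(\cdot\,|\,\theta)/f_0,\qquad \hat r_m=\hat f_m/f_0 .$$
Then $\int r_\theta(x)\,dP(\theta)=1$. Moreover $\int r_\theta\,dF_0\le1$, with equality for $P$-almost every $\theta$.

For $\mathbf t=(t_1,\dots,t_k)\in\Theta^k$, let $D(\mathbf t)\in[0,\infty]$ be the divergence (3) for the equally weighted mixture with these parameters. We call $\mathbf t$ *adequate* if $D(\mathbf t)<\infty$. For $n\ge0$ define
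$$r_{\mathbf t}=\max_{j\le k}r_{t_j},\qquad \ell_{\mathbf t}=\log^+(1/r_{\mathbf t}),\qquad \Lambda_n(\mathbf t)=\int(\ell_{\mathbf t}-n)_+\,dF_0 .$$
The average of the $r_{t_j}$ lies between $r_{\mathbf t}/k$ and $r_{\mathbf t}$, and $\log^+y\le y$. Hence
$$\Lambda_0(\mathbf t)-1\le D(\mathbf t)\le\Lambda_0(\mathbf t)+\log k.\tag{4}$$
So $\mathbf t$ is adequate if and only if $\Lambda_0(\mathbf t)<\infty$, and then $\Lambda_n(\mathbf t)\downarrow0$ as $n\to\infty$. Each $\Lambda_n$ is symmetric and does not increase when entries are added to the tuple.

### 2.3 Relation to other distances and to variational bounds

Convergence of (2) in $L^1$ and its asymptotic normality in $L^2$ are known; see Braun et al. (2012). Neither controls (3), which is sensitive to small values of $\hat r_m$.

For independent draws and fixed $x$, the quantity $\mathbb E\log(1/\hat r_m(x))$ is the gap of an importance weighted variational bound. Burda et al. (2016) show that it decreases in $m$ by applying Jensen's inequality to subsamples, a device that we also use. Domke and Sheldon (2018) find its leading term under a moment of order greater than two and an inverse moment. Chérief-Abdellatif et al. (2025) prove consistency of the resulting estimators under a condition that corresponds to $\mathbb E D_1<\infty$. Our consistency theorems require neither independence nor a finite expected divergence.

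The Kullback–Leibler divergence with its arguments in the opposite order has been studied for Gaussian convolutions of independent samples. Goldfeld et al. (2020) and Block et al. (2022) link the rate $1/m$ to finiteness of the chi-square information. Sreekumar et al. (2022) obtain weighted chi-square limits. Their general two-sample theorem applies to the order in (3) if $f_0/\hat f_m$ has a suitable envelope that depends neither on $m$ nor on the draws. The form of Theorem 4 follows this work, but no envelope is needed.

## 3 Consistency results and rates of convergence

### 3.1 Consistency for a given sampler

**Theorem 1 (zero–infinity law for the logarithmic score).** *Under assumption (A), exactly one of the following holds.*

*(i) Almost surely, $D_m\to0$.*

*(ii) Almost surely, $D_m=\infty$ for every $m$.*

*Thus the approximation is consistent if and only if $\mathbb P(D_k<\infty)>0$ for some $k$. Furthermore, $\mathbb E D_m\to0$ if and only if $\mathbb E D_k<\infty$ for some $k$.*

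The reason is that adequate stretches of the output, if they occur at all, occur with positive frequency. They then receive a fixed share of the weight in (2), which keeps $\hat r_m$ from being too small.

### 3.2 Consistency for all samplers

The condition in Theorem 1 involves the joint law of the draws. The next two conditions involve the model only.

**(C₀)** For some $k$, the adequate $k$-tuples have positive $P^{\otimes k}$-measure.

**(C)** For some $k$, there are Borel sets $A_1,\dots,A_k$ of positive posterior probability such that every tuple in $A_1\times\dots\times A_k$ is adequate.

Clearly (C) implies (C₀). Both hold with $k=1$ if $\int\log(1/r_\theta)\,dF_0<\infty$ on a set of parameters of positive posterior probability, however small.

**Theorem 2 (consistency for all Harris recurrent chains).** *If (C₀) holds, the approximation is consistent for every positive Harris recurrent chain with invariant distribution $P$, from every initial distribution. If (C₀) fails, independent draws from $P$ give $D_m=\infty$ for all $m$ almost surely.*

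**Theorem 3 (consistency for all ergodic samplers).** *If (C) holds, then $D_m\to0$ almost surely for every scheme that satisfies (L), and in particular under (A). If (C) fails, there is a sequence satisfying (A) for which $D_m=\infty$ for all $m$ almost surely. If $P$ has no atoms, this sequence can be taken to be a Markov chain.*

Consequently, any assumption on the model that guarantees consistency under (A) implies (C). Under the narrower reading of ergodicity, the same is true of (C₀).

### 3.3 Rates of convergence

For rates we need a quantitative assumption on the sampler.

**(M)** The draws form a stationary, aperiodic, positive Harris recurrent chain with invariant distribution $P$. Its transition operator $K$ has norm $\rho<1$ on $L_0^2(P)$, the space of square-integrable functions with mean zero.

This holds for independent draws and for stationary, reversible, geometrically ergodic chains (Roberts and Tweedie, 2001). Put $\kappa=(1+\rho)/(1-\rho)$, and let
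$$v(x)=\int(r_\theta(x)-1)^2\,dP(\theta),\qquad \mathcal I=\int v\,dF_0 .$$
Thus $\mathcal I$ is the chi-square information between the parameter and the future observation.

For $g\in L^2_0(P)$, let $\sigma^2(g)$ be the asymptotic variance of $S_m(g)=m^{-1/2}\sum_{i\le m}g(\theta_i)$. If $\mathcal I<\infty$, define a nonnegative self-adjoint operator $\Sigma$ on $L^2(F_0)$ by
$$\langle\Sigma e,e\rangle=\sigma^2(g_e),\qquad g_e(\theta)=\int(r_\theta-1)\,e\,dF_0 .$$

**Theorem 4 (limit distribution of the score divergence).** *Assume (M).*

*(a) Suppose that $\mathcal I<\infty$ and that, for some $k$,*
$$\mathbb P\Big(\int v\,\ell_{(\theta_1,\dots,\theta_k)}\,dF_0<\infty\Big)>0.\tag{5}$$
*Then $2mD_m$ converges in distribution to $\sum_j\gamma_jZ_j^2$. Here the $Z_j$ are independent standard normal, and the $\gamma_j$ are the eigenvalues of $\Sigma$, with $\mathcal I/\kappa\le\sum_j\gamma_j\le\kappa\,\mathcal I$.*

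*(b) If $\mathcal I=\infty$, then $mD_m\to\infty$ in probability.*

Part (a) applies to the normal location model with known variance and normal posterior. There $(1+v)f_0$ is a multiple of a Gaussian density, and $\ell_\theta$ grows at most quadratically. Example 3 shows that the weight $v$ in (5) cannot be replaced by one of smaller order.

Part (b) applies to the scale mixture in the simulation study of Krüger et al. (2021). Since $D_m$ is invariant under rescaling, we fix its scale parameter.

**Theorem 5 (rate in the Student $t$ model).** *Let the conditional predictive distribution be normal with mean zero and precision $\theta$. Let $P$ be the Gamma distribution with shape $a>1$ and rate one, so that $F_0$ is a scaled Student $t$ distribution with $2a$ degrees of freedom. Then $\mathcal I=\infty$, and for independent draws*
$$\mathbb E D_m=\frac{\Gamma(a)}{2^{a+2}\sqrt\pi\,\Gamma(a+\frac12)}\,\frac{\log m}{m}+O\Big(\frac1m\Big).$$

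## 4 Examples

### 4.1 Conditionally Gaussian models

**Corollary 1 (Gaussian conditional distributions).** *Suppose that every $f_c(\cdot\,|\,\theta)$ is a nondegenerate Gaussian density on $\mathbb R^d$. Under (A), the approximation is consistent if and only if*
$$\int|x|^2\,dF_0(x)<\infty\qquad\text{and}\qquad\int\log^+f_0\,dF_0<\infty.\tag{6}$$
*In that case it is consistent under (L) as well.*

*Proof.* We have $\ell_\theta(x)\le\log^+f_0(x)+C_\theta(1+|x|^2)$, so (6) gives (C) with $k=1$.

Conversely, consistency yields a finite Gaussian mixture $g$ with $\int\log^+(f_0/g)\,dF_0<\infty$. As $g$ is bounded, the second condition in (6) follows. Choose $\delta>0$ with $\int e^{\delta|x|^2}g(x)\,dx<\infty$. Take $y=f_0/g$ and $b=\delta|x|^2$ in Young's inequality $yb\le y\log^+y+e^b$. Integration against $g$ gives the first condition. ∎

For a Student $t$ predictive distribution, consistency therefore holds exactly when there are more than two degrees of freedom. This covers the simulation designs of Krüger et al. (2021) without truncating the support. For the related question of which densities admit some Kullback–Leibler approximation by finite Gaussian mixtures, see Nguyen (2026).

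### 4.2 Bounded support

Assumption (B) of Krüger et al. (2021) asks for continuous conditional densities and for a continuous, strictly positive density of $F_0$ on a bounded interval. Their Theorem 2 is a special case of Theorem 3, provided that the interval is compact and this density satisfies (1) at every point.

Indeed, let $\Omega$ be any compact metric space. Suppose that the conditional densities are continuous and that the function (1) is bounded and everywhere positive. For each $x$ there is then an integer $n$ such that
$$A_x=\{\theta: f_c(\cdot\,|\,\theta)\ge1/n\text{ on the open ball of radius }1/n\text{ about }x\}$$
has positive posterior probability. Finitely many of these balls cover $\Omega$. For $\mathbf t$ in the product of the corresponding sets $A_x$, the function $\ell_{\mathbf t}$ is bounded, so (C) holds.

The proviso cannot be omitted.

**Example 1.** For $j\in\mathbb Z$ let $x_j=e^j/(1+e^j)$. Let $h_j$ be the piecewise linear hat function with support $[x_{j-1},x_{j+1}]$ and $h_j(x_j)=1$, so that $\sum_jh_j=1$ on $(0,1)$. Put $P(\{j\})=\int h_j$ and $f_c(\cdot\,|\,j)=h_j/\int h_j$. The conditional densities are continuous and $F_0$ is uniform, so (B) holds as worded. Yet every finite mixture vanishes near zero, and $D_m=\infty$ for all $m$.

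### 4.3 Sharpness of the conditions

The criteria in Theorems 1, 2 and 3 are all different.

**Example 2.** For $n\ge1$, divide $I_n=(2^{-n},2^{1-n}]$ into $N_n\ge2$ equal cells. Under $P$, let the coordinates $\theta(n)$ of the parameter be independent and uniform on $\{1,\dots,N_n\}$. Let $f_c(\cdot\,|\,\theta)$ vanish on cell $\theta(n)$ of $I_n$ and equal $N_n/(N_n-1)$ on the other cells. Then $f_0=1$ on $(0,1]$. A tuple is adequate if and only if there is no coordinate in which all its entries agree.

(a) Let $N_n=2^n$. Two independent draws are adequate with probability $\prod_n(1-2^{-n})>0$, so (C₀) holds. Now let $P(A)>0$, and let $a_n$ be the proportion of the $N_n$ values that $\theta(n)$ takes on $A$. Since $P(A)\le\prod_na_n$, we have $a_n\to1$. Any finite collection of such sets therefore shares a value in some coordinate, and (C) fails. Every positive Harris recurrent chain is consistent, but some stationary ergodic Markov chain is not.

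(b) Let $N_n=2$. Any $k$ independent draws almost surely agree in some coordinate, so (C₀) fails. Consider the chain that, with equal probabilities, draws afresh from $P$ or flips every coordinate. It produces an adequate pair with probability $1/2$, and is consistent by Theorem 1. Thus MCMC can be consistent where independent sampling is not.

**Example 3.** Let $w\ge0$ be nondecreasing with $w(y)=o(y)$ as $y\to\infty$. Choose increasing even integers $N_n\ge2$ with $w(N_n)\le4^{-n}N_n$. Take disjoint intervals $I_n\subset(0,1]$ of lengths $2^{-n}/N_n$, with cells and posterior as in Example 2. On $I_n$, let $f_c(\cdot\,|\,\theta)$ equal $\exp(-4^n)$, except on cell $\theta(n)$, where its constant value is chosen to make the average over $I_n$ one. Elsewhere in $(0,1]$ let it equal one.

Then $f_0=1$ and $v\le N_n$ on $I_n$. Hence $\mathcal I\le1$ and $\int w(v)\,\ell_\theta\,dF_0\le1$ for every $\theta$. For $m=N_n/2$, however, $\hat r_m=\exp(-4^n)$ on at least half of $I_n$. Since $r-1-\log r\ge0$,
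$$mD_m=m\int(\hat r_m-1-\log\hat r_m)\,dF_0\ge2^{-n-2}(4^n-1)\longrightarrow\infty .$$
So Theorem 4(a) fails if $v$ is replaced by $w(v)$ in (5).

## 5 Discussion

Under stationary ergodic sampling, the mixture-of-parameters estimator can be inconsistent relative to the logarithmic score in one way only, namely by having infinite divergence at every sample size. Bounded support, continuity and mixing rates are not needed. In applications it suffices to check that the Kullback–Leibler divergence of $F_0$ relative to the conditional distribution is finite on a set of positive posterior probability. This supports the recommendation of the estimator by Krüger et al. (2021) well beyond the scope of their theorem.

The results on rates are less complete. Under (M), finiteness of $\mathcal I$ is necessary for the rate $1/m$, but we do not claim that (5) is necessary in each individual model. Theorem 5 is proved for independent draws only. Kernel density estimators with shrinking bandwidth are not covered, since their components change with $m$.

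## A Auxiliary results

Write $\|\cdot\|_1$ for the norm of $L^1(F_0)$. This space is separable, and $\theta\mapsto\|r_\theta-h\|_1$ is measurable for each $h$. Hence $\theta\mapsto r_\theta$ is a Borel map into $L^1(F_0)$. By Fatou's lemma along almost everywhere convergent subsequences, $\Lambda_n(\mathbf t)$ is a lower semicontinuous function of $(r_{t_1},\dots,r_{t_k})\in L^1(F_0)^k$.

**Lemma 1.** *Let $Q$ be a probability measure on $\Theta^k$ and let $b\ge1$. If $\int r_{\mathbf t}\,dQ(\mathbf t)\le b\,\hat r_m$, then for every $n\ge0$,*
$$D_m\le\int\Lambda_n\,dQ+(n+1+\log b)\,\|\hat r_m-1\|_1 .$$

*Proof.* The function $\phi_n(r)=(\log(1/r)-n)_+$ is convex and nonincreasing. With $N=n+\log b$, Jensen's inequality gives
$$\phi_N(\hat r_m)=\phi_n(b\,\hat r_m)\le\int\phi_n(r_{\mathbf t})\,dQ(\mathbf t).$$
Since $y\le(1+y)(1-e^{-y})$ for $y\ge0$, we have $\min\{\log^+(1/r),N\}\le(N+1)(1-r)_+$. Therefore $\log(1/r)\le\phi_N(r)+(N+1)|r-1|$. Put $r=\hat r_m$ and integrate with respect to $F_0$. ∎

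The next lemma is the familiar $L^1$ consistency, in the generality that we need.

**Lemma 2.** *Under (L), $\|\hat r_m-1\|_1\to0$ almost surely.*

*Proof.* Fix $\varepsilon>0$. By separability there is a Borel partition $B_0,B_1,\dots,B_J$ of $\Theta$ with $P(B_0)<\varepsilon$, and there are points $t_j\in B_j$ for $j\ge1$, such that $\|r_\theta-r_{t_j}\|_1\le\varepsilon$ on $B_j$. For any probability measure $\nu$, the function $\int r_\theta\,d\nu$ is within $\varepsilon+\nu(B_0)$ of $\sum_{j\ge1}\nu(B_j)r_{t_j}$. Taking $\nu=P_m$ and $\nu=P$ gives
$$\|\hat r_m-1\|_1\le2\varepsilon+P_m(B_0)+P(B_0)+\sum_{j=1}^J|P_m(B_j)-P(B_j)|.$$
The upper limit is almost surely at most $4\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

**Lemma 3.** *Let $\nu$ be a probability measure on a Polish space, and let $h$ be a Borel map from that space into a separable metric space. Every Borel set of positive measure contains a nonempty compact set on which $h$ is continuous and whose nonempty relatively open subsets all have positive measure.*

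*Proof.* Lusin's theorem gives a compact subset of positive measure on which $h$ is continuous. Take the support of the restriction of $\nu$ to this subset. ∎

Finally, for fixed $k$ let $\mathbf w_i=(\theta_i,\dots,\theta_{i+k-1})$. Each draw belongs to at most $k$ of these windows. So for $J\subseteq\{1,\dots,m-k+1\}$ with $|J|\ge cm>0$, the estimator (2) satisfies
$$\frac1{|J|}\sum_{i\in J}r_{\mathbf w_i}\le\frac kc\,\hat r_m.\tag{7}$$

## B Consistency of the approximation

### Proof of Theorem 1

The two alternatives exclude each other. If (ii) fails, then for some $k$ the window $\mathbf w_1$ is adequate with positive probability. Fix $\varepsilon>0$. Since $\Lambda_n\downarrow0$ on adequate tuples, there is an $n$ with
$$2c:=\mathbb P\big(\Lambda_n(\mathbf w_1)\le\varepsilon\big)>0.$$
Let $J_m=\{i\le m-k+1:\Lambda_n(\mathbf w_i)\le\varepsilon\}$. By the ergodic theorem, almost surely $|J_m|\ge cm$ for all large $m$. Apply Lemma 1 to the empirical distribution $Q$ of the windows indexed by $J_m$. In view of (7),
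$$D_m\le\varepsilon+\big(n+1+\log(k/c)\big)\,\|\hat r_m-1\|_1 .$$
Lemma 2 gives $\limsup_m D_m\le\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence proves (i).

Suppose now that $\mathbb E D_k<\infty$, so that $\mathbb E\Lambda_0(\mathbf w_1)<\infty$ by (4). For $m\ge2k$, use all the windows, with $c=1/2$. Lemma 1 gives
$$\mathbb E D_m\le\mathbb E\Lambda_n(\mathbf w_1)+\big(n+1+\log(2k)\big)\,\mathbb E\|\hat r_m-1\|_1 .$$
As $\|\hat r_m-1\|_1\le2$, the last term tends to zero with $m$. The first term tends to zero with $n$, by dominated convergence. The converse is trivial. ∎

### Proof of Theorem 2

The second assertion restates the failure of (C₀). For the first, we use three properties of a positive Harris recurrent chain with kernel $K$ (Meyn and Tweedie, 2009, Chapter 10 and Section 17.1):

- The kernel $R=\sum_{n\ge1}2^{-n}K^n$ satisfies $P\ll R(\theta,\cdot)$ for every $\theta$.
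- The stationary version of the chain satisfies (A).
- The probability of a shift-invariant event does not depend on the initial distribution.

By Fubini's theorem and induction on $k$, the measure $P^{\otimes k}$ is absolutely continuous with respect to
$$P(dt_1)\,R(t_1,dt_2)\cdots R(t_{k-1},dt_k).$$
The latter is a countable mixture of the stationary laws of $(\theta_{i_1},\dots,\theta_{i_k})$, where $1=i_1<\dots<i_k$. Under (C₀), one of these tuples is therefore adequate with positive probability, and so is the longer tuple $(\theta_1,\theta_2,\dots,\theta_{i_k})$. Thus the proof of Theorem 1 applies to the stationary chain.

That proof, including Lemma 2, deduces $D_m\to0$ from countably many statements. Each says that the relative frequency of windows in a fixed Borel set converges to its stationary probability. These events are shift-invariant, so they have probability one under every initial distribution. ∎

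### Proof of Theorem 3

*Sufficiency.* Assume (C). Apply Lemma 3 to $\theta\mapsto r_\theta$ to obtain compact sets $C_j\subseteq A_j$. Fix $\varepsilon>0$. Within $C_1\times\dots\times C_k$, the sets $\{\Lambda_n\le\varepsilon\}$, $n\in\mathbb N$, are closed and cover the product. By Baire's theorem, one of them contains a nonempty relatively open box $B_1\times\dots\times B_k$. By the choice of the $C_j$, the number $c=\frac12\min_jP(B_j)$ is positive.

By (L), almost surely $P_m(B_j)\ge c$ for all $j$ and all large $m$. Let $Q$ be the product of the conditional distributions $P_m(\cdot\,|\,B_j)$. Then $\int\Lambda_n\,dQ\le\varepsilon$ and
$$\int r_{\mathbf t}\,dQ(\mathbf t)\le\sum_{j=1}^k\int r_\theta\,dP_m(\theta\,|\,B_j)\le\frac kc\,\hat r_m .$$
Lemmas 1 and 2 give $\limsup_m D_m\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence.

*Necessity.* Assume that (C) fails. Let $\lambda$ be Lebesgue measure on $[0,1)$, and let $\vartheta:[0,1)\to\Theta$ be a Borel map that carries $\lambda$ to $P$. If $P$ has no atoms, choose $\vartheta$ to be an isomorphism modulo null sets. Write
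$$L(u_1,\dots,u_n)=\Lambda_0\big(\vartheta(u_1),\dots,\vartheta(u_n)\big).$$

We use the category method of Halmos (1956). Let $\mathcal G$ be the group of invertible measure preserving maps of $[0,1)$, modulo null sets. In its weak topology, $T_l\to T$ means that $\lambda(T_lE\,\triangle\,TE)\to0$ for all Borel sets $E$. A base is formed by the sets
$$\{T:\lambda(TE\,\triangle\,T_0E)<\delta\text{ for all dyadic intervals }E\text{ of length at least }2^{-q}\}.\tag{8}$$
We need three facts from that source:

- $\mathcal G$ is a completely metrizable topological group.
- The ergodic maps contain a dense $G_\delta$ subset of $\mathcal G$.
- For arbitrarily large powers of two $n$, each set (8) contains a map that permutes the $n$ dyadic intervals of length $1/n$ in a single cycle. This is the weak approximation theorem.

Define
$$\mathcal U_k=\Big\{T\in\mathcal G:\ \lambda\{u:L(Tu,\dots,T^ku)>k\}>1-\tfrac1k\Big\}.$$

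*Step 1: $\mathcal U_k$ is open.* Let $T_l\to T$ with $T_l\notin\mathcal U_k$. For each $i$ we have $T_l^{-i}\to T^{-i}$. Approximating $u\mapsto r_{\vartheta(u)}$ in measure by simple functions shows that $r_{\vartheta(T_l^iu)}\to r_{\vartheta(T^iu)}$ in measure, as $L^1(F_0)$-valued functions of $u$. Pass to a subsequence that converges almost everywhere for all $i\le k$. Lower semicontinuity and Fatou's lemma give $T\notin\mathcal U_k$.

*Step 2: any Borel sets $E_1,\dots,E_n\subseteq[0,1)$ of positive measure have subsets $B_j\subseteq E_j$ of equal positive measure with $L>k$ on $B_1\times\dots\times B_n$.* Apply Lemma 3 to $u\mapsto(\vartheta(u),r_{\vartheta(u)})$ to obtain compact sets $C_j\subseteq E_j$. The images $\vartheta(C_j)$ are compact, and $P(\vartheta(C_j))\ge\lambda(C_j)>0$. Since (C) fails, $L=\infty$ at some point of $C_1\times\dots\times C_n$. By lower semicontinuity, $L>k$ on a relatively open box about that point. Its sides have positive measure, and we shrink them to equal measure.

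*Step 3: $\mathcal U_k$ is dense.* In a given set (8), choose a cyclic permutation $S$ of $n\ge\max(k,2^q)$ dyadic intervals. Label them so that $SI_j=I_{j+1}$, with indices modulo $n$. Call $(B_1,\dots,B_n)$ a *column* if the $B_j\subseteq I_j$ are Borel sets of equal positive measure and $L>k$ on their product.

Take a maximal family of pairwise disjoint columns, which is necessarily countable. The uncovered parts of $I_1,\dots,I_n$ have equal measure. By Step 2 and maximality, this measure is zero.

Borel subsets of $[0,1)$ of equal measure are isomorphic modulo null sets. So there is a $T\in\mathcal G$ that maps $B_j$ onto $B_{j+1}$ in every column of the family. Then $TI_j=SI_j$ for all $j$, and $T$ belongs to the given set (8). For almost every $u$, the points $Tu,\dots,T^ku$ lie in distinct members of one column. Adding a point from each remaining member does not increase $L$, and gives a value above $k$. Hence $L(Tu,\dots,T^ku)>k$ almost everywhere, and $T\in\mathcal U_k$.

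*Step 4: the sampler.* By Baire's theorem there is an ergodic $T\in\bigcap_k\mathcal U_k$. Let $U$ be uniform on $[0,1)$ and put $\theta_i=\vartheta(T^iU)$. This sequence satisfies (A). For fixed $m$ and any $k\ge m$,
$$\Lambda_0(\theta_1,\dots,\theta_m)\ge\Lambda_0(\theta_1,\dots,\theta_k)>k$$
with probability greater than $1-1/k$. Letting $k\to\infty$ and using (4), we get $D_m=\infty$ almost surely. If $\vartheta$ is an isomorphism, then $\theta_{i+1}=\vartheta T\vartheta^{-1}(\theta_i)$, so the sequence is a Markov chain. ∎

## C Rates of convergence

Put $\psi(r)=r-1-\log r\ge0$. When the draws have marginal distribution $P$, we have $\int\hat r_m\,dF_0=1$ almost surely, and so $D_m=\int\psi(\hat r_m)\,dF_0$.

### Proof of Theorem 4

Let $g\in L_0^2(P)$ and $h=(I-K)^{-1}g$. By Gordin and Lifšic (1978), $S_m(g)$ is asymptotically normal with mean zero and variance $\sigma^2(g)=\|h\|^2-\|Kh\|^2$. Up to a term that is bounded in $L^2$, the sum $\sum_{i\le m}g(\theta_i)$ is a martingale whose increments have this variance. Hence $\mathbb E S_m(g)^2\to\sigma^2(g)$, and the variables $S_m(g)^2$ are uniformly integrable. Moreover,
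$$\mathbb E S_m(g)^2\le\kappa\|g\|^2,\qquad \sigma^2(g)\ge(1-\rho^2)\|h\|^2\ge\|g\|^2/\kappa.\tag{9}$$
The first bound follows by summing autocovariances, and the last from $\|g\|\le(1+\rho)\|h\|$.

Put $W_m=\sqrt m\,(\hat r_m-1)$. If $v(x)<\infty$, the preceding facts apply to $g(\theta)=r_\theta(x)-1$. Thus the variables $W_m(x)^2$ are uniformly integrable, with means at most $\kappa v(x)$.

We prove (a) in three steps, of which the first two use only $\mathcal I<\infty$.

*Step 1: the quadratic term.* For every orthonormal basis $(e_j)$ of $L^2(F_0)$, Parseval's identity gives $\sum_j\|g_{e_j}\|^2=\mathcal I$. By (9), $\Sigma$ is of trace class, with trace between $\mathcal I/\kappa$ and $\kappa\mathcal I$. Choose a basis of eigenvectors. Then $\int W_m^2\,dF_0=\sum_jS_m(g_{e_j})^2$.

By the Cramér–Wold device, any finite collection of the $S_m(g_{e_j})$ converges jointly in distribution to the corresponding $\sqrt{\gamma_j}Z_j$. The terms with $j>J$ have total expectation at most $\kappa\sum_{j>J}\|g_{e_j}\|^2$, uniformly in $m$. Hence $\int W_m^2\,dF_0$ converges in distribution to $\sum_j\gamma_jZ_j^2$.

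*Step 2: the Taylor remainder.* Let
$$\eta(r)=\Big|\frac{2\psi(r)\,\mathbf 1\{r\ge1/2\}}{(r-1)^2}-1\Big|,\qquad\eta(1)=0 .$$
This function is bounded, and continuous at one. Since $\psi(r)\le\log(1/r)$ for $r<1$,
$$\Big|2mD_m-\int W_m^2\,dF_0\Big|\le\int W_m^2\,\eta(\hat r_m)\,dF_0+2R_m,\qquad R_m=m\int_{\{\hat r_m<1/2\}}\log\frac1{\hat r_m}\,dF_0 .$$
For almost every $x$, $\eta(\hat r_m(x))\to0$ in probability, so uniform integrability gives $\mathbb E[W_m(x)^2\eta(\hat r_m(x))]\to0$. These expectations are bounded by a constant multiple of $v(x)$. By dominated convergence, $\int W_m^2\,\eta(\hat r_m)\,dF_0\to0$ in mean.

*Step 3: $R_m\to0$ in probability.* We bound the logarithm using early draws and locate the set $\{\hat r_m<1/2\}$ using late draws. Let $n=\lfloor m/10\rfloor$.

By (5), there is an $M<\infty$ such that $G=\{\mathbf t\in\Theta^k:\int v\,\ell_{\mathbf t}\,dF_0\le M\}$ satisfies $20c:=\mathbb P(\mathbf w_1\in G)>0$. Let $J_m=\{i\le n-k+1:\mathbf w_i\in G\}$. By the ergodic theorem, $|J_m|\ge cm$ with probability tending to one. On that event, (7) and Jensen's inequality give
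$$\log^+\frac1{\hat r_m}\le V_m:=\log\frac kc+\frac1{cm}\sum_{i\in J_m}\ell_{\mathbf w_i}.$$
The function $V_m$ depends only on $\theta_1,\dots,\theta_n$. It satisfies
$$\mathbb E V_m(x)\le V(x):=\log\frac kc+\frac1c\,\mathbb E\big[\ell_{\mathbf w_1}(x)\mathbf 1\{\mathbf w_1\in G\}\big],\qquad\int vV\,dF_0<\infty .$$

Let $r'_m$ be the average of $r_{\theta_i}$ over $2n<i\le m$, and put $m'=m-2n\ge4m/5$. If $\hat r_m(x)<1/2$, then $r'_m(x)<5/8$. So, with probability tending to one,
$$R_m\le R'_m:=m\int\mathbf 1\{r'_m<5/8\}\,V_m\,dF_0 .$$
By stationarity,
$$p_m(x):=m\,\mathbb P\big(r'_m(x)<\tfrac58\big)\le9\,\mathbb E\Big[W_{m'}(x)^2\,\mathbf 1\big\{|W_{m'}(x)|>\tfrac38\sqrt{m'}\big\}\Big].$$
Thus $p_m\le9\kappa v$, and $p_m\to0$ almost everywhere by uniform integrability.

Under the product of the laws of $(\theta_1,\dots,\theta_n)$ and $(\theta_{2n+1},\dots,\theta_m)$, the mean of $R'_m$ is at most $\int p_mV\,dF_0$. This tends to zero by dominated convergence. By the Markov property, the total variation distance between the true joint law and the product law is at most
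$$\int d_{\rm TV}\big(K^{n+1}(\theta,\cdot),P\big)\,dP(\theta).$$
For an aperiodic positive Harris recurrent chain the integrand tends to zero for every $\theta$ (Meyn and Tweedie, 2009, Theorem 13.3.3), and so does the integral. Hence $R'_m\to0$ in probability under the true law as well. This proves (a).

*Proof of (b).* Take a refining sequence of finite partitions that generates the Borel sets of $\Omega$. Let $\Pi_q$ denote conditional expectation under $F_0$ given the $q$th partition. Jensen's inequality gives $D_m\ge\int\psi(\Pi_q\hat r_m)\,dF_0$.

Apply Steps 1 and 2 with $\Pi_qr_\theta$ in place of $r_\theta$. For fixed $q$ these ratios are uniformly bounded, so the corresponding information $\mathcal I_q$ is finite. There are finitely many cells, so the corresponding $R_m$ vanishes with probability tending to one. Therefore $2m\int\psi(\Pi_q\hat r_m)\,dF_0$ converges in distribution to $\sum_j\gamma_{q,j}Z_j^2$, where $\sum_j\gamma_{q,j}\ge\mathcal I_q/\kappa$. It follows that
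$$\limsup_{m\to\infty}\mathbb E\,e^{-2mD_m}\le\prod_j(1+2\gamma_{q,j})^{-1/2}\le(1+2\mathcal I_q/\kappa)^{-1/2}.$$
By martingale convergence and Fatou's lemma, $\liminf_q\mathcal I_q\ge\mathcal I=\infty$. The left-hand side is thus zero, which proves (b). ∎

### Proof of Theorem 5

Below, $C$ and $c$ denote positive constants that depend on $a$ only. Put $s=x^2/2$, $u=1+s$ and $c_a=\Gamma(a)/\Gamma(a+\frac12)$. The density $p$ of $s$ under $F_0$ and the density ratio are
$$p(s)=\frac{s^{-1/2}u^{-a-1/2}}{c_a\sqrt\pi},\qquad r_\theta=c_a\,u^{a+1/2}\,\theta^{1/2}e^{-s\theta}.$$
For $j=2$ and $j=6$,
$$\int r_\theta^j\,dP=c_a^j\,\frac{\Gamma(a+j/2)}{\Gamma(a)}\,\frac{u^{j(a+1/2)}}{(1+js)^{a+j/2}}\le C\,u^{a(j-1)}.\tag{10}$$
In particular, as $s\to\infty$,
$$v(s)\,p(s)=\frac{a\,c_a}{2^{a+1}\sqrt\pi}\,\frac1s+O(s^{-2}),\tag{11}$$
and so $\mathcal I=\infty$.

We first bound the lower tail of $\hat r_m$. Let $Y_n=n^{1/a}\min_{i\le n}\theta_i$. A union bound gives $\mathbb P(Y_n\le y)\le Cy^a$. Since $P(\theta>z)\le\exp(-c\min\{z^a,z\})$ and $a>1$, we also have $\mathbb P(Y_n>y)\le e^{-cy}$ for $y\ge1$. So $Y_n$ and $\log^+(1/Y_n)$ have second moments that are bounded in $n$. If $n\le u^a$, keeping only the smallest draw shows that
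$$\hat r_n\ge c_a\,Y_n^{1/2}\exp(-u\,n^{-1/a}Y_n).$$
Take $n=\min(m,\lfloor u^a\rfloor)$. The mean $\hat r_m$ is the average of the means of all subsamples of size $n$, and $r\mapsto(\log^+(1/r))^2$ is convex. Hence
$$\mathbb E\big(\log^+(1/\hat r_m)\big)^2\le\mathbb E\big(\log^+(1/\hat r_n)\big)^2\le C\max\{1,\,u\,m^{-1/a}\}^2.\tag{12}$$

We now split $\mathbb E D_m=\int\mathbb E\psi(\hat r_m)\,p(s)\,ds$ at $u^a=m$. Where $u^a>m$, (12) gives $\mathbb E\psi(\hat r_m)=\mathbb E\log(1/\hat r_m)\le Cum^{-1/a}$. As $a>1$, this region contributes $O(1/m)$.

Where $u^a\le m$, the inequality of Rosenthal (1970) and (10) give
$$\mathbb E|\hat r_m-1|^6\le C\big(m^{-5}\,\mathbb E|r_{\theta_1}-1|^6+m^{-3}v^3\big)\le C(u^a/m)^3 .$$
For all $r>0$ we have $|\psi(r)-\frac12(r-1)^2|\le C|r-1|^3(1+\log^+(1/r))$. The Cauchy–Schwarz inequality and (12) therefore yield
$$\Big|\mathbb E\psi(\hat r_m)-\frac v{2m}\Big|\le C(u^a/m)^{3/2}.$$
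The right-hand side integrates against $p$ to $O(1/m)$ over this region. Finally, by (11),
$$\mathbb E D_m=\frac1{2m}\int_0^{m^{1/a}-1}v(s)\,p(s)\,ds+O\Big(\frac1m\Big)=\frac{c_a}{2^{a+2}\sqrt\pi}\,\frac{\log m}m+O\Big(\frac1m\Big).\qquad∎$$
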